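# Solving symmetric monotone equations with Barzilai–Borwein ratio at most γ takes γ^{3/4} rounds of evaluations, up to a logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ratio of the two Barzilai–Borwein step lengths has been used as an acceleration parameter in conjugate gradient methods for monotone equations. We determine how much acceleration a bound $\gamma$ on this ratio permits. The map is the gradient of a $C^2$ function with positive definite Hessian, and no Lipschitz constant or strong monotonicity modulus is assumed. A round is a batch of evaluations of the map and its potential. Given $\gamma$ and a bound $R$ on the initial distance to the solution, a deterministic method reaches distance $\varepsilon R$ in $O(\gamma^{3/4}\sqrt{\log 2\gamma}\,\log(1/\varepsilon))$ rounds of $O(\gamma^4)$ points each. For large $\gamma$ and in high dimension, every method with polynomially many points per round, randomized or not, needs $\Omega(\gamma^{3/4}\log(1/\varepsilon))$ rounds. The optimal exponent for rounds is therefore $3/4$, and the exponent $1/2$ of linear conjugate gradients is unattainable.

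## 1. Introduction

Consider the system of nonlinear equations
$$F(x)=0,\qquad x\in\Phi, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is monotone and $\Phi$ is a closed convex set containing a solution $x^*$. Large systems of this kind are often solved by combining a conjugate gradient (CG) direction with the projection step of Solodov and Svaiter [15].

The parameters of these directions are computed from a secant pair $s=x-x'$, $y=F(x)-F(x')$. The pair gives the step lengths $\tau^{BB1}=\|s\|^2/s^Ty$ and $\tau^{BB2}=s^Ty/\|y\|^2$ of Barzilai and Borwein [1]. Zhou, Gao and Dai [17] used their ratio to switch between them. Halilu et al. [7] took the ratio as an acceleration parameter and derived from it a new choice of the Hager–Zhang parameter [6]. This raises the question of how fast any method can be when that ratio is bounded.

**Definition 1.1.** The *Barzilai–Borwein ratio* of a strictly monotone map is
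$$\gamma(F)=\sup_{x\ne x'}\frac{\tau^{BB1}}{\tau^{BB2}}=\sup_{x\ne x'}\frac{\|s\|^2\|y\|^2}{(s^Ty)^2}.$$
The class $\mathcal S_n(\gamma)$ consists of the maps $F=\nabla f$ such that $f\in C^2(\mathbb R^n)$ has a positive definite Hessian everywhere, $F$ has a zero, and $\gamma(F)\le\gamma$.

Suppose that $\nabla^2f(x)$ has condition number at most $\kappa$ at each point. Then so does its average over any segment, and Kantorovich's inequality gives $\gamma(F)\le(\kappa+1)^2/(4\kappa)\le\kappa$. Conversely, short secants show that every $\nabla^2f(x)$ has condition number at most $4\gamma(F)$. Thus $\gamma$ is a *pointwise* condition number, and the size of the Hessian may vary enormously from point to point. In geometric function theory these are the $\delta$-monotone maps with convex potentials [8, 9].

The normalized gradient method of Shor and Goffin [4, 14] reduces the distance to $x^*$ by a factor $\varepsilon$ in $O(\gamma\log(1/\varepsilon))$ steps. For affine maps in $\mathcal S_n(\gamma)$, CG needs only $O(\sqrt\gamma\log(\gamma/\varepsilon))$ steps. Nesterov's method [12] extends the square root to nonlinear maps, but its rate involves the global ratio of the Lipschitz constant to the monotonicity modulus, which $\gamma$ does not control. Results under generalized smoothness [10, 13] prescribe a growth law for the Hessian and depend on its constants.

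We count *rounds*, as in [2, 11]. In one round a method selects finitely many points of $\mathbb R^n$, using earlier answers, and receives $f$ and $F$ at all of them. It knows $\gamma$, $x_0$ and a number $R\ge\|x_0-x^*\|$. It *succeeds* if its output lies within $\varepsilon R$ of $x^*$. Since the zero is unique, a final projection onto $\Phi$ preserves success, so we take $\Phi=\mathbb R^n$.

**Theorem 1.2.** *There are absolute constants $c,C,\gamma_0>0$ such that the following hold for $0<\varepsilon\le1/2$.*

*(a) For $n\ge2$ and $\gamma\ge1$, a deterministic method succeeds on all of $\mathcal S_n(\gamma)$ within $C\gamma^{3/4}\sqrt{\log 2\gamma}\,\log(1/\varepsilon)$ rounds. Each round consists of at most $C\gamma^4$ points lying in one plane.*

*(b) Let $\gamma\ge\gamma_0$, $J\ge1$ and $n\ge C\gamma^3\varepsilon^{-2}\log(2J/\varepsilon)$. Every randomized method making at most $c\gamma^{3/4}\log(1/\varepsilon)$ rounds of at most $J$ points fails, with probability at least $9/10$, on some member of $\mathcal S_n(\gamma)$.*

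*(c) Let $\gamma\ge\gamma_0$ and $n\ge C\gamma^{3/4}\log(1/\varepsilon)$. Every deterministic method making at most $c\gamma^{3/4}\log(1/\varepsilon)$ rounds fails on some member of $\mathcal S_n(\gamma)$, even if each round reveals $f$ and $F$ on a whole plane.*

An iteration of a Hager–Zhang projection method examines points of the plane $x_k+\operatorname{span}\{F(x_k),s_{k-1}\}$ and one further point. By (c), no deterministic rule for its parameters and line search gives an iteration exponent below $3/4$. Part (b) with $J=1$ also bounds the number of individual evaluations from below. Part (a) concerns rounds only.

Section 2 describes the method, and Section 3 proves (a). Section 4 constructs the test problems that prove (b) and (c). Section 5 concludes. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. New choice of search direction

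Put $\kappa=4\gamma$, $\delta=\kappa^{-1/2}$ and $f^*=f(x^*)$. Every Hessian of $f$ has condition number at most $\kappa$, and
$$\langle F(x)-F(x'),x-x'\rangle\ge\delta\|F(x)-F(x')\|\,\|x-x'\|. \tag{2}$$

Our method moves planes rather than points. Its state consists of a level $\lambda$, a weight $\beta>0$ and a triangle $\Delta$ of area $a$ with a distinguished vertex $\bar x$. Write
$$g=f+\beta\|\cdot-x_0\|^2,\qquad h=\lambda-g(\bar x),\qquad V(P)=\int_P(\lambda-g)_+\,dA$$
for a two-dimensional plane $P$. Let $P_0$ be the plane of $\Delta$. For $z$ orthogonal to $P_0$, define
$$P_z=P_0+4\sqrt a\,z,\qquad \psi(z)=\Big(\frac{3V(P_z)}{ha}\Big)^{1/3}.$$

Set $C_1=120000$ and $R_1=\sqrt{8C_1}\,R$. A *scan* at $z$ is one round. It evaluates $f$ and $F$ on a square grid of mesh $\sigma$ in $P_z\cap B(x_0,R_1)$.

On the ball $B(x_0,R_1)$, let $\hat g$ be the maximum of the constant $\lambda-C_1h$ and the tangent affine functions of $g$ at the grid points. Put $\hat g=+\infty$ outside the ball, and define $\hat\psi$ from $\hat g$ as $\psi$ was defined from $g$. Then $\hat\psi^3$ is proportional to the volume of parallel three-dimensional sections of the convex body $\{(x,t):\hat g(x)\le t\le\lambda\}$. By the Brunn–Minkowski inequality [3], $\hat\psi$ is concave where it is positive. The scan returns a supergradient $d(z)$ of $\hat\psi$ at $z$, or zero if none exists.

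Let $m=\lceil\kappa^{1/8}(\log\kappa)^{-1/4}\rceil$ and $r=m\delta R/128$. The remaining parameters are fixed in Section 3 and satisfy
$$L\asymp\kappa,\qquad \rho\asymp\delta,\qquad K\asymp\sqrt\kappa\log\kappa,\qquad \xi\asymp1/K,\qquad \sigma\asymp\xi\delta^2R.$$

**Algorithm 1 (halving the distance).**

**Step 1.** Take $o_0=0$ and orthogonal vectors $o_1,o_2$ of length $r/2$. Put $w_0=x_0$. For $0\le k\le64R^2/r^2$, evaluate the three points $w_k+o_i$, and let $G_k$ be the value of $F$ at one with the largest $f$. If $G_k=0$, return that point. Otherwise set $w_{k+1}=w_k-rG_k/(4\|G_k\|)$.

**Step 2.** Among the indices with $\|w_k-x_0\|\le4R$, choose one with the least $\|G_k\|$. Put
$$H=6R\|G_k\|,\qquad\lambda=\max_if(w_k+o_i)+2H,\qquad\beta=H/(25R^2).$$
Let $\Delta$ have vertices $w_k+o_i$, with $\bar x=w_k$.

**Step 3 (a run).** Put $z_{-1}=z_0=0$. For $k=0,\dots,K-1$, scan $y_k=2z_k-z_{k-1}$ and put $d_k=d(y_k)$. If $d_k\ne0$, also scan $y_k+\rho d_k/\|d_k\|$. Set
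$$z_{k+1}=y_k+\frac1L\Big(d_k+\frac{z_k}{16}\Big). \tag{3}$$
After each scan, consider the vertices of $\Delta$ and the points of this run at which $g\le\lambda$. If two of them form with $\bar x$ a triangle of area at least $2a$, replace $\Delta$ by that triangle and restart Step 3.

**Step 4.** Let $x'$ minimize $g$ among $\bar x$ and the points of the completed run, and put $h'=\lambda-g(x')$. Replace $\Delta$ by the largest triangle formed by $x'$ and two of the midpoints between $x'$ and the old vertices. Then set
$$\bar x\leftarrow x',\qquad\lambda\leftarrow\lambda-h'/2,\qquad\beta\leftarrow\min\{\beta,h'/(16R^2)\},$$
and go to Step 3.

**Output.** After $C\kappa^{3/4}\sqrt{\log\kappa}$ rounds, with $C$ sufficiently large, return the evaluated point with the least $f$.

**Remark 2.1.** Step 1 is the normalized subgradient method [14], and (3) uses Nesterov's extrapolation [12]. The term $z_k/16$ pushes the iterates away from the origin. A run therefore either finds a larger triangle or certifies that no parallel plane has a much larger value of $V$.

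## 3. Convergence Analysis

**Assumption 3.1.** We have $n\ge2$, $F\in\mathcal S_n(\gamma)$ and $\|x_0-x^*\|\le R$.

Put
$$\vartheta=\min\{f(x)-f^*:\|x-x^*\|=R/2\}>0.$$
By convexity, any point with $f<f^*+\vartheta$ lies within $R/2$ of $x^*$. We first show that sublevel sets widen at a definite rate as the level rises.

**Lemma 3.2.** *If $f(x\pm v)\le f^*+t$ and $\|w\|\le\delta\|v\|/8$, then $f(x+w)\le f^*+3t$.*

*Proof.* Assume $f^*=0$, and put $D=\|F(x+w)-F(x-w)\|$. The convex function $\varphi(s)=f(x+sv)$ takes values in $[0,t]$ on $[-1,1]$. Hence $\varphi'(1/2)-\varphi'(-1/2)\le4t$.

Sum (2) over the four sides of the parallelogram with vertices $x\pm w$ and $x\pm v/2$. The left sides add up to
$$2\langle F(x+w)-F(x-w),w\rangle+\varphi'(1/2)-\varphi'(-1/2)\le2D\|w\|+4t.$$
The right sides add up to at least $2\delta D(\|v\|/2-\|w\|)\ge6D\|w\|$. Thus $D\|w\|\le t$. Convexity gives $f(x+w)+f(x-w)-2f(x)\le D\|w\|$, and the claim follows. ∎

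**Lemma 3.3.** *There is a point $u$ with $\|u-x^*\|=R/4$ such that, for each integer $1\le j\le16/\delta$,*
$$f\le f^*+3^{j^2}\vartheta\quad\text{on }B(u,j\delta R/128).$$

*Proof.* Let $u-v=x^*$, and let $u+v$ attain the minimum defining $\vartheta$. For a unit vector $e\perp v$, put
$$q_k(i)=u+\frac ij\,v+\frac{k\delta\|v\|}{16j}\Big(1-\frac{i^2}{j^2}\Big)e,\qquad |i|\le j,\quad0\le k\le j^2.$$
For $|i|<j$, the points $q_k(i\pm1)$ are at least $2\|v\|/j$ apart, and $q_{k+1}(i)$ is within $\delta\|v\|/(8j)$ of their midpoint. The endpoints $q_k(\pm j)$ do not move. Lemma 3.2 and induction give $f(q_k(i))\le f^*+3^k\vartheta$.

Taking $i=0$ and $k=j^2$ proves the required bound on the disc centered at $u$, orthogonal to $v$, of radius $j\delta R/64$. The convex hull of this disc and $u\pm v$ contains the stated ball. ∎

Write $\Gamma=\lambda-f^*$. We shall maintain the conditions
$$g\le\lambda\text{ on }\Delta,\qquad\Gamma\le C_1h,\qquad\frac{\Gamma}{8C_1}\le\beta R^2\le\frac\Gamma8,\qquad a\ge c_1\delta^2R^2, \tag{4}$$
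where $c_1$ is a small absolute constant. They imply $\{g\le\lambda\}\subset B(x_0,R_1)$.

**Lemma 3.4.** *After Step 2, conditions (4) hold and $\Gamma\le C\sqrt\kappa\,3^{m^2}\vartheta$.*

*Proof.* The vector $G_k$ is a subgradient of $f^\sharp(w)=\max_if(w+o_i)$ at $w_k$. By Lemma 3.3, $f^\sharp\le f^*+3^{m^2}\vartheta$ on $B(u,r/2)$.

Put $n_k=G_k/\|G_k\|$. Whenever $\langle n_k,w_k-u\rangle\ge r/4$, the next step reduces $\|w_k-u\|^2$ by at least $r^2/16$. Since $\|x_0-u\|\le2R$, this inequality fails during Step 1. At the first failure, $\|w_k-x_0\|\le4R$ and
$$f^*+3^{m^2}\vartheta\ge f^\sharp(u+rn_k/2)\ge f^*+r\|G_k\|/4.$$
Hence $H\le24R\,3^{m^2}\vartheta/r$.

For the index selected in Step 2, convexity gives $f^\sharp(w_k)-f^*\le H$. Also $g\le f+H$ on $\Delta$. Thus $2H\le\Gamma\le3H$ and $h\ge H$. Finally, $a=r^2/8$. ∎

The next lemma replaces a Lipschitz constant.

**Lemma 3.5.** *For every plane $P$ and vector $v$,*
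$$V(P+v)+V(P-v)-2V(P)\ge-2\pi\kappa\Gamma\|v\|^2.$$

*Proof.* The Hessian of $g$ also has condition number at most $\kappa$. On any plane $P'$, let $\tau$ be the unit tangent to the level curves of $g|_{P'}$. These are closed convex curves with curvature $\tau^T\nabla^2g\,\tau/\|\nabla(g|_{P'})\|$, and each has total curvature $2\pi$. The coarea formula gives
$$\int_{P'\cap\{g<\lambda\}}\|\nabla^2g\|\le\kappa\int_{P'\cap\{g<\lambda\}}\tau^T\nabla^2g\,\tau=2\pi\kappa\,(\lambda-\min_{P'}g)_+\le2\pi\kappa\Gamma. \tag{5}$$
For fixed $x$, the distributional second derivative of $t\mapsto(\lambda-g(x+tv))_+$ is at least $-\mathbf 1_{\{g<\lambda\}}\|\nabla^2g\|\,\|v\|^2$. Integrate against $1-|t|$ on $[-1,1]$, then over $x\in P$, and apply (5). ∎

Put $\Lambda=96\pi C_1\kappa$ and $\Psi=5C_1^{1/3}$. Under (4), Lemma 3.5 becomes
$$\psi(z+v)^3+\psi(z-v)^3-2\psi(z)^3\ge-\Lambda\|v\|^2. \tag{6}$$
Concavity of $\lambda-g$ on $\Delta$ gives $\psi(0)\ge1$. Moreover, $\psi$ vanishes outside a ball about zero of radius $M=C\sqrt\kappa\ge2$.

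**Lemma 3.6.** *Suppose (4) holds and a run ends without a restart. Put $\Psi'=5(h'/h)^{1/3}$, so that $1\le\Psi'\le\Psi$. Let $\sigma=c\,\xi\delta^2R$, with $\xi\le1$ and $c$ sufficiently small. Every scanned $z$ satisfies $\psi(z)\le\Psi'$. If also $\psi(z)\ge1/2$, then $\|z\|\le1$ and*
$$\psi(z')\le\big(\psi(z)+\langle d(z),z'-z\rangle+\xi\big)_+\qquad\text{for all }z'. \tag{7}$$

*Proof.* The boundary of a convex subset of a disc of radius $R_1$ meets $O(R_1/\sigma)$ grid squares. On $P_z$, both $(\lambda-g)_+$ and $(\lambda-\hat g)_+$ have convex superlevel sets and are bounded by $C_1h$. Integrating over the levels shows that each integral differs from its grid sum by at most $ChR_1\sigma$. By (4), this error is an arbitrarily small constant multiple of $\xi ha$.

The two grid sums coincide, and $\hat g\le g$ on the ball. Thus $\hat\psi\ge\psi$ everywhere, and $\hat\psi(z)\le\psi(z)+\xi$ when $\psi(z)\ge1/2$. In that case $\hat\psi$ is positive near $z$, and its concavity proves (7).

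Call a grid point low if $g\le\lambda$ there. The area of one face of a tetrahedron is at most the sum of the other three. Since there was no restart, any three low points span area at most $6a$. A compact planar set lies in a triangle of four times the area of its largest inscribed triangle. Hence the low points of $P_z$ have a convex hull of area at most $24a$. The grid estimate gives $V(P_z)\le25h'a$, so $\psi(z)\le\Psi'$.

If $\psi(z)\ge1/2$, the grid sum is positive, so a low point exists. Some edge of $\Delta$ at $\bar x$ has length at least $\sqrt{2a}$. With the low point it spans area at least $2\sqrt2\,a\|z\|$. Hence $\|z\|\le1$. ∎

**Lemma 3.7.** *The parameters $L,\rho,K,\xi$ can be chosen so that, under the hypotheses of Lemma 3.6, $\psi\le5\Psi'$ everywhere.*

*Proof.* **A local expansion.** Put $j=\lceil16\Psi^3\rceil$ and $\rho=\sqrt{j/(8\Lambda)}$. Suppose $y=y_k$ satisfies $\psi(y)\ge1/2$, and write $d=d_k$.

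If $d\ne0$, let $v=\rho d/(j\|d\|)$. Were $\|d\|\|v\|\ge\Psi+1$, (7) would give $\psi(y-v)=0$. By (6), the second differences of $i\mapsto\psi(y+iv)^3$ are at least $-1/(8j)$. We would obtain $\psi(y+jv)^3\ge(j+1)/16>\Psi^3$, although $y+jv$ was scanned. Therefore $\|d\|\le A_1\sqrt\Lambda$ for an absolute constant $A_1$.

For any $v$ with $|\langle d,v\rangle|\le1/16$, (6) and (7) give
$$\psi(y+v)^3\ge2\psi(y)^3-(\psi(y)-\langle d,v\rangle+\xi)^3-\Lambda\|v\|^2\ge(\psi(y)+\langle d,v\rangle)^3-C(\xi+\Lambda\|v\|^2).$$
Taking cube roots, we find an absolute constant $A_2\ge\max\{1,16A_1\}$ such that
$$-A_2(\xi+\Lambda\|v\|^2)\le\psi(y+v)-\psi(y)-\langle d,v\rangle\le\xi \tag{8}$$
whenever $\|v\|\le1/(A_2\sqrt\Lambda)$.

Let $L=A_3\Lambda$, where $A_3\ge2A_2$ is a large absolute constant. Put $\omega=1/16$, and define $\tau>0$ by $2\cosh\tau-2=\omega/L$. Choose
$$K=\lceil\tau^{-1}\log4M\rceil,\qquad\xi=1/(32KA_2).$$

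**An energy estimate.** Put $v_k=z_k-z_{k-1}$ and
$$\mathcal E_k=\psi(z_k)+\frac\omega2\|z_k\|^2-\frac L2\|v_k\|^2.$$
We prove, for $0\le k\le K$, that
$$\psi(y_k)\ge\tfrac12,\qquad\|z_k\|\le2,\qquad L\|v_k\|^2\le2\Psi',\qquad\mathcal E_k\ge1-k(A_2+1)\xi, \tag{9}$$
where $y_K=2z_K-z_{K-1}$. The case $k=0$ is clear.

Assume (9) for some $k<K$. Then $\|y_k\|\le1$, and the points $z_k,z_{k+1},y_{k+1}$ lie within $C/\sqrt{A_3\Lambda}$ of $y_k$. For large $A_3$, (8) applies to them, and their $\psi$-values differ from $\psi(y_k)$ by at most $1/8$. Also $\|z_{k+1}\|\le2$ and $|\langle d_k,v_k\rangle|\le1/8$.

Applying (8) at $z_k$ and $z_{k+1}$ yields
$$\psi(z_{k+1})\ge\psi(z_k)+\langle d_k,v_{k+1}\rangle-\frac L2\|v_{k+1}-v_k\|^2-(A_2+1)\xi.$$
Substitute $d_k=L(v_{k+1}-v_k)-\omega z_k$, and use $2\langle z_k,v_{k+1}\rangle\le\|z_{k+1}\|^2-\|z_k\|^2$. This gives $\mathcal E_{k+1}\ge\mathcal E_k-(A_2+1)\xi$, and in particular $\mathcal E_{k+1}\ge7/8$. Consequently $\psi(z_{k+1})\ge3/4$, $\psi(y_{k+1})\ge1/2$ and $L\|v_{k+1}\|^2\le2\Psi'$. This proves (9).

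**Exponential growth.** Suppose $\psi(z)>5\Psi'$, so that $\|z\|\le M$. Put $e_k=\langle z,z_k\rangle-\|z_k\|^2/2$. By (3),
$$L(e_{k+1}-2e_k+e_{k-1})=\omega e_k+\langle d_k,z-z_k\rangle-\frac\omega2\|z_k\|^2-\frac L2\big(\|v_{k+1}\|^2+\|v_k\|^2\big).$$
By (7), $\langle d_k,z-z_k\rangle\ge\psi(z)-\Psi'-1/4$. With (9), the right side is at least $\omega e_k+1$. Thus $b_k=1+\omega e_k$ satisfies
$$b_{k+1}-2b_k+b_{k-1}\ge(\omega/L)b_k,\qquad b_{-1}=b_0=1.$$
Comparison with the corresponding equality gives $b_K\ge\cosh(K\tau)\ge2M$. This contradicts $b_K\le1+M/8$. ∎

**Theorem 3.8.** *Under Assumption 3.1, Algorithm 1 returns a point within $R/2$ of $x^*$.*

*Proof.* Suppose (4) holds and $\Gamma\ge\vartheta$. A restart preserves (4). After a completed run, Lemma 3.7 gives
$$V(P)\le6000\,h'a\qquad\text{for all }P\text{ parallel to }P_0. \tag{10}$$
We apply (10) to two planes.

First, $g(x^*)\le f^*+\Gamma/8$. Hence $\lambda-g\ge7\Gamma/16$ on the triangle $(x^*+\Delta)/2$, which has area $a/4$. Its plane has $V\ge\Gamma a/10$, so
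$$\Gamma/60000\le h'\le\Gamma. \tag{11}$$

Second, take the ball of Lemma 3.3 with $j=1$, and shrink it toward $x^*$ by the factor $1/12$. On the resulting ball, $f-f^*\le\Gamma/4$ and $\beta\|\cdot-x_0\|^2\le\Gamma/2$. The parallel plane through its center has $V\ge(\pi\Gamma/4)(\delta R/1536)^2$. By (10), $a\ge12c_1\delta^2R^2$ for a suitable absolute $c_1$. This choice of $c_1$ does not depend on $L,\rho,K,\xi$ or $\sigma$.

In Step 4, the new triangle has area at least $a/12$ by the tetrahedron inequality. The old function $g$ is at most $\lambda-h'/2$ on it, and decreasing $\beta$ only lowers $g$. The new value of $h$ is at least $h'/2$. The new gap is
$$\Gamma^+=\Gamma-h'/2\in\big[h'/2,\ (1-1/C_1)\Gamma\big].$$
Together with (11) and the rule for $\beta$, these facts restore (4).

By Lemma 3.4, $\Gamma<\vartheta$ after $O(m^2+\log\kappa)$ completed runs. At that time the evaluated point $\bar x$ satisfies $f(\bar x)<f^*+\vartheta$.

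Until then, $c_1\delta^2R^2\le a\le\pi R_1^2$. Each restart at least doubles $a$, and each completed run divides it by at most $12$. There are therefore $O(m^2+\log\kappa)$ restarts as well. The total number of rounds is
$$O\Big(\frac{\kappa}{m^2}+(m^2+\log\kappa)\sqrt\kappa\log\kappa\Big)=O\big(\kappa^{3/4}\sqrt{\log\kappa}\big).\qquad∎$$

A scan contains $O(R_1^2/\sigma^2)=O(\kappa^3\log^2\kappa)$ points. Repeating Algorithm 1 with radii $R,R/2,R/4,\dots$ proves Theorem 1.2(a).

## 4. Worst-Case Test Problems

We build on the smoothed maximum of shifted coordinates [5, 11] and the random rotation argument [2, 16]. A smoothed maximum with exponential tails also appears in [10]. The additional ingredients here are geometrically weighted blocks and a smoothing radius that varies with the undiscovered coordinates.

The notation of this section is independent of Sections 2 and 3. Let $p$ be a sufficiently large integer, and put
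$$B=p^2,\qquad N=p^3,\qquad0<\zeta\le1/(24N).$$
We chain $p$ blocks of $B$ coordinates while keeping the pointwise condition number $O(p^4)$.

### 4.1. Auxiliary functions

**A flattened square.** Fix a smooth even function $\chi_1$ that vanishes on $[-1,1]$, with $\chi_1''$ nondecreasing on $[0,\infty)$ and equal to $2$ on $[2,\infty)$. Put $\chi(t)=\zeta^2\chi_1(t/\zeta)$. Integration gives
$$0\le\chi''\le2,\qquad(\chi')^2\le2\chi\chi'',\qquad0\le t^2-\chi(t)\le4\zeta|t|. \tag{12}$$
For a vector $v$, write $\chi(v)=\sum_i\chi(v_i)$ and
$$q(v)=\|v\|^2-(1-1/N)\chi(v).$$
The Hessian of $q$ lies between $(2/N)I$ and $2I$, and $q(v)\ge\|v\|^2/N$.

**A smoothed maximum.** Let $Z_1,\dots,Z_B$ be independent, with a smooth density supported in $[0,1]$ and bounded by $2$. For $\eta>0$, put
$$S(u,\eta)=\mathbb E\max_i(u_i+\eta Z_i).$$
This function is smooth and convex, and $\max u\le S\le\max u+\eta$. Its $u$-gradient is a probability vector, and $0\le\partial_\eta S\le1$. It does not depend on $u_i$ where $u_i<\max u-\eta$.

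The Hessian of $S(\cdot,1)$ has nonpositive off-diagonal entries, zero row sums and diagonal entries at most $2$. Its quadratic form is therefore $\sum_{i<j}m_{ij}(v_i-v_j)^2$, with $m_{ij}\ge0$ and $\sum_jm_{ij}\le2$. Moreover, $m_{ij}=0$ when $|u_i-u_j|>1$. Since $S(u,\eta)=\eta S(u/\eta,1)$, we obtain
$$0\le d^2S\le\frac2\eta\big(4\|du\|^2+B(d\eta)^2\big). \tag{13}$$

**A switch.** Let $\pi_0$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\pi_0'\le2$. Put $\nu=20^{-p}$, and define $\Theta$ by $\Theta(0)=0$ and $\Theta'=(1-\nu^{\pi_0})/(1-\nu)$. Then
$$0\le\Theta''\le7p\,(1-\Theta'+\nu\Theta'). \tag{14}$$
Set $h\oplus\varphi=h+\Theta(\varphi-h)$. This function lies between $h$ and $\max\{h,\varphi\}$. It equals $h$ where $\varphi\le h$. It equals $\varphi-\theta_0$ where $\varphi\ge h+1$, for a constant $\theta_0\in[0,1]$. Its gradient is a convex combination of the two gradients.

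**Lemma 4.1.** *Suppose that, at some point, $\|\nabla h-\nabla\varphi\|\le C$ and*
$$\mu I\preceq\nabla^2h\preceq K\mu I,\qquad\mu'I\preceq\nabla^2\varphi\preceq K'\mu'I,$$
*where $\mu\ge1/N$ and $\mu'\ge17^{-p}$. For large $p$, there is $\mu''\ge\min\{\mu,\mu'\}$ such that*
$$\mu''I\preceq\nabla^2(h\oplus\varphi)\preceq\max\{K+Cp^4,\,K'+1\}\,\mu''I.$$

*Proof.* Write $\theta=\Theta'(\varphi-h)$ and $v=\nabla\varphi-\nabla h$. The Hessian is
$$(1-\theta)\nabla^2h+\theta\nabla^2\varphi+\Theta''vv^T.$$
By (14), the last term has norm at most $CpN(1-\theta)\mu+\theta\mu'$. Take $\mu''=(1-\theta)\mu+\theta\mu'$. ∎

### 4.2. The test problem

Write $w=(a,x,y)$, where $x=(x^1,\dots,x^p)\in(\mathbb R^B)^p$ and the vectors $a,y$ have arbitrary dimensions. Let $\mathbf 1$ denote an all-ones vector. Define
$$E=\|a\|^2+q(x)+q(y),\qquad E'=\|a\|^2+\|x-\mathbf 1\|^2+q(y).$$
For $1\le b\le p$ and $1\le i\le B$, put
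$$\varrho_b=\big(1+\chi(x^{>b})+\chi(y)\big)^{1/3},\qquad u^b_i=3-2i/B-30x^b_i,$$
$$Q_b=E+\frac{\|x^{<b}-\mathbf 1\|^2+\chi(x^b)+\varrho_b^2}{B},\qquad h_b=S(u^b,\varrho_b/B)+Q_b.$$
Finally, define
$$f_{p+1}=E'/N,\qquad f_b=h_b\oplus(f_{b+1}/16),\qquad G=E\oplus(4+f_1/N).$$

List the coordinates of $(x,y)$ in order as $t_1,t_2,\dots$. Call a function a *chain* if, for each $j$, its value on the set
$$U_j=\{w:|t_i|<\zeta\text{ for all }i\ge j\}$$
is determined by $\|w\|^2$ and $t_1,\dots,t_j$.

**Lemma 4.2.** *The function $G$ is smooth and has the following properties.*

*(i) $G\ge E$ everywhere, and $G=E$ where $E\ge9$.*

*(ii) On $\mathcal I=\{E'\le1/4\}$, we have $E\le2$ and $G=c_*E'+\mathrm{const}$, where $c_*=16^{-p}N^{-2}$.*

*(iii) Every Hessian of $G$ is positive definite, with condition number at most $Cp^4$.*

*(iv) $G$ is a chain.*

*Proof.* (i) Since $\|w\|^2\le NE$, we have $h_b\le C\sqrt N(1+E)$ and $f_{p+1}\le2E+2$. Thus $f_1/N\le(1+E)/2$ for large $p$. The properties of the switch give (i).

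(ii) On $\mathcal I$, every coordinate of $x$ lies in $[1/2,3/2]$. Also $\|x\|^2\le3N/2$ and $\|y\|^2\le N/4$. By (12), $q(x)\le3/2+6\zeta N\le7/4$, so $E\le2$. Moreover, $\varrho_b^3\le2N$, which gives $Q_b\le8$ and $\varrho_b/B\le1$. Consequently $h_b\le3-15+1+8=-3$.

Backward induction now gives $f_b=f_{b+1}/16-\theta_0\ge-2$. The last switch gives $G=4+f_1/N-\theta_0$, which proves (ii).

(iii) Fix $b$ and write $\varrho=\varrho_b$. Let $D$ be the diagonal matrix of the values $\chi''$ in the variables $(x^{>b},y)$. By (12) and the Cauchy–Schwarz inequality, $\nabla(\varrho^3)\nabla(\varrho^3)^T\preceq2\varrho^3D$. Differentiating the powers of $\varrho^3$ yields $\|\nabla\varrho\|\le1$ and
$$\frac{2D}{9\varrho}\preceq\nabla^2(\varrho^2)\preceq\frac{2D}{3\varrho},\qquad-\frac{D}{9\varrho^2}\preceq\nabla^2\varrho\preceq\frac{D}{3\varrho^2}.$$
Hence $\nabla^2(\varrho^2)+(\partial_\eta S)\nabla^2\varrho$ lies between $D/(9\varrho)$ and $D/\varrho$.

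In each variable of $(x,y)$, the function $E$ contributes the curvature $2-\chi''+\chi''/N$. The remaining terms contribute at least $\chi''/(9B\varrho)$ in the later variables, $\chi''/B$ in block $b$, and $2/B$ in the earlier blocks. In $a$ the curvature is $2$. With (13), this gives
$$\mu_bI\preceq\nabla^2h_b\preceq C(B/\varrho+1)I\preceq Cp^4\mu_bI,\qquad\mu_b=\frac1N+\frac1{9B\varrho}.$$

On $\{E\le9\}$ we have $\|w\|\le3\sqrt N\le B$. The gradients of $E$, of all $h_b$ and of $f_{p+1}$ are bounded there by one absolute constant. The same bound then holds for every $f_b$. The Hessian of $f_{p+1}$ lies between $2N^{-2}I$ and $2N^{-1}I$.

Apply Lemma 4.1 successively to $f_p,\dots,f_1$ and $G$. All lower curvatures involved are at least $16^{-p}N^{-3}\ge17^{-p}$. The resulting condition number is at most $Cp^4+p+1$. Outside $\{E\le9\}$, use (i).

(iv) The function $G$ is determined by $\|w\|^2$, $x$ and $\chi(y)$. This settles the indices $j>N$.

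Now let $j$ belong to block $b$, and let $w\in U_j$. Then $\varrho_{b'}=1$ for all $b'\ge b$, and $h_b\ge1/2+Q_b$. By (12), $\|x^b-\mathbf 1\|^2\le4\chi(x^b)+3B$. It follows that
$$h_{b+l}\le4Q_b+5+2l\quad(l\ge1),\qquad f_{p+1}\le4Q_b+7.$$
Therefore $f_{b+1}/16\le(4Q_b+7)/16<h_b$, and $f_b=h_b$ on $U_j$.

Within block $b$, each entry of $u^b$ after the one indexed by $j$ is smaller than it by at least $2/B-60\zeta>1/B$. Such entries do not affect $S$. Finally, $\chi(t_i)=0$ for $i\ge j$, and $E=\|w\|^2-(1-1/N)(\chi(x)+\chi(y))$. Thus $E,h_1,\dots,h_b$ are determined by $\|w\|^2$ and $t_1,\dots,t_j$, and so is $G$. ∎

To obtain the factor $\log(1/\varepsilon)$, we nest $k$ copies of $G$.

**Lemma 4.3.** *Let $k\ge1$ and $\zeta=7^{1-k}/(24N)$. There is a smooth chain $f(a,t)$, with $t\in\mathbb R^{kN}$, that depends on $a$ only through $\|a\|$. Its Hessians are positive definite with condition number at most $Cp^4$. Its minimizer is*
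$$a=0,\qquad t=(\mathbf 1,7^{-1}\mathbf 1,\dots,7^{1-k}\mathbf 1),$$
*and $f=\|w\|^2/N-10$ where $\|w\|^2\ge20N$.*

*Proof.* Display the parameter $\zeta$ as a superscript, and put $G_1^\zeta=G^\zeta$ with no variable $y$. For $y\in\mathbb R^{(k-1)N}$, define
$$G_k^\zeta(a,x,y)=G^\zeta(a,x,y)+\frac{c_*}{49}\big(G_{k-1}^{7\zeta}-E^{7\zeta}\big)\big((7a,7(x-\mathbf 1)),\,7y\big).$$
Here $(7a,7(x-\mathbf 1))$ plays the role of $a$ in the second term. At this argument, $E^{7\zeta}$ equals $49E'(w)$.

By induction, the second term is nonnegative and vanishes where $E'\ge9/49$. On $\mathcal I$, the function $G_k$ is a translated and rescaled copy of $G_{k-1}$, up to an additive constant. Since $9/49<1/4$, properties (i) and (iii) pass to $G_k$ with unchanged constants, and its minimizer is as stated.

On $U_j$ with $j\le N$, the second term vanishes because $|t_N-1|>1/2$. For $j>N$, the squared norm of its argument is determined by $\|w\|^2$ and $x$. Induction therefore shows that $G_k$ is a chain.

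Now put $f=(\|w\|^2/N-10)\oplus(G_k/(2N))$. On $\{E\le9\}$, which contains the minimizer, this equals $G_k/(2N)-\theta_0$. Elsewhere $G_k=E\le\|w\|^2$. Thus $f$ has the stated form for $\|w\|^2\ge20N$, and Lemma 4.1 applies on the remaining region. ∎

### 4.3. The lower bound

*Proof of Theorem 1.2(b) and (c).* Choose $p\asymp\gamma^{1/4}$ so that the condition number in Lemma 4.3 is at most $\gamma$. Put
$$k=1+\lfloor\log_7(1/(2\varepsilon))\rfloor,\qquad T=\lfloor(k-1/2)N\rfloor\ge c\gamma^{3/4}\log(1/\varepsilon).$$
For orthonormal $e_1,\dots,e_{kN}\in\mathbb R^n$, let $t_i=\langle e_i,w\rangle$, and let $a$ be the remaining component of $w$. Lemma 4.3 gives a member of $\mathcal S_n(\gamma)$. Take $x_0=0$ and $R=\|x^*\|\le\sqrt{49N/48}$.

Call a point *$j$-blind* if it lies in $U_j$ or satisfies $\|w\|^2>20N$. Define
$$f^{(j)}(w)=f\Big(w-\sum_{i\le j}t_ie_i,\ (t_1,\dots,t_j,0,\dots,0)\Big),$$
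where the first argument enters only through its norm. This function depends on the frame only through $e_1,\dots,e_j$. It agrees with $f$ near every $j$-blind point.

A $(T+1)$-blind output fails. If its squared norm exceeds $20N$, this is immediate. Otherwise, at least $N/2$ coordinates of the last copy have modulus below $\zeta$, so its distance from $x^*$ is at least
$$\sqrt{N/2}\,(7^{1-k}-\zeta)>7^{1-k}R/2\ge\varepsilon R.$$

For (b), choose the frame uniformly at random. Run the method with round $j$ answered by $f^{(j)}$, and regard its output as a query in round $T+1$. The queries of round $j$ depend only on the random seed and $e_1,\dots,e_{j-1}$. Given these, each $e_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $n-kN$. For a query with $\|w\|^2\le20N$, the spherical cap bound gives
$$\Pr\big(|\langle e_i,w\rangle|\ge\zeta\big)\le2\exp\Big(-\frac{(n-kN)\zeta^2}{40N}\Big).$$
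There are at most $J(T+1)kN$ relevant pairs, and $\zeta^{-2}\le CN^2\varepsilon^{-2}$. For the stated dimension, with probability at least $9/10$, every query of every round $j$ is $j$-blind. On this event the simulated run coincides with the run on $f$, and the output fails. Averaging over the frame gives one fixed instance with the same failure probability.

For (c), choose $e_j$ after the plane of round $j$ has been named. Take it orthogonal to all planes named so far, including their base points, and to $e_1,\dots,e_{j-1}$. Answer with $f^{(j)}$. Choose the remaining vectors orthogonal also to the output. This is possible when $n\ge kN+3T+1$. Every point examined in round $j$ is then $j$-blind, so the answers agree with the final $f$ and the output fails. ∎

## 5. Conclusion

For gradient systems with Barzilai–Borwein ratio at most $\gamma$, the optimal number of rounds needed to reduce the distance to the solution by a factor $\varepsilon$ is $\gamma^{3/4}\log(1/\varepsilon)$, up to a factor $O(\sqrt{\log\gamma})$. This holds for large $\gamma$, in high dimension, with polynomial batches and access to the potential.

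The two proofs meet at the same balance. About $\gamma/m^2$ normalized steps leave about $m^2$ halvings of the potential to perform, and each halving costs about $\sqrt\gamma$ rounds. The test problems show that both costs are real when $m^2\asymp\gamma^{1/4}$.

Algorithm 1 establishes a complexity bound and is not proposed as a practical solver. We have not removed the logarithmic gap, nor determined the optimal number of individual evaluations. For the latter, Theorem 1.2(b) and the normalized gradient method place the exponent between $3/4$ and $1$.
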